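# Progressive Hiding by a Change of Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who wonders how another policy would have fared does not have to play again: she can reweight the plays produced by her current policy. We use this observation to give a short proof of the main theorem of Heymann and Lanctot's *Learning in Games with Progressive Hiding*, which bounds the regret in a penalized auxiliary game by a sum of local regrets. The proof multiplies a one-move inequality by a likelihood ratio and adds up the results. It needs no induction over information sets, no value recursion and no sequence form. We also settle how the statement must be read when the opponents change between rounds: the bound holds with the usual counterfactual weights and is false without them.

## 1 Introduction

This paper shows that the regret bound for progressive hiding follows from three displayed inequalities.

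Counterfactual regret minimization (CFR) [16] learns to play an imperfect information game by placing a small learner at each information set. Its guarantee requires **perfect recall**. A team viewed as a single player usually lacks this property, because its members do not share what they see.

Heymann and Lanctot [3] respond by giving the team extra information and charging a quadratic penalty for using it. They call the resulting algorithm **progressive hiding**. Their main result [3, Theorem 2] says that, if the enlarged information has perfect recall, the regret in the penalized game is at most the sum of the positive parts of the local regrets.

The local learners of [3] are fed conditional expectations under the current policy, so we carry out the whole argument under that policy. A competing policy then enters through a likelihood ratio. Perfect recall says that the player knows the ratio accumulated so far, which can therefore be moved inside a conditional expectation.

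### 1.1 Contribution

Our contribution is the proof of Theorem 1. It uses the tangent inequality for a squared norm, the tower property and a telescoping sum. It invokes no result from [3] or from the CFR literature.

One point in the statement needs care. In [3], the opponents' profile carries a round index in the global criterion, but not in the local one. We cover every case.

- If the profile is the same in all rounds, as in the single-team games on which [3] focuses, we prove the inequality as printed (Theorem 1(a)).
- If the profile varies arbitrarily, we prove the inequality with the local criteria weighted as in standard CFR (Theorem 1(b)).
- If the profile varies and these weights are omitted, the inequality is false (Proposition 1).

Section 2 fixes the notation, and Section 3 compares the argument with earlier ones. Section 4 recalls the algorithm and gives the complete proof. Section 5 presents the counterexample, and Section 6 discusses what survives without perfect recall.

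## 2 Preliminary

### 2.1 Extensive Game in Product Form

We use the model of [3]. A play $h\in\Omega\times[W]^L$ consists of a move of Nature, drawn from a discrete probability space, followed by $L$ moves of the players.

Fix a player $p$, possibly a team, and number her moves $1,\dots,n$ in order of play. At move $i$, let $\mathbf a_i$ be her action and let $\mathbf g_i=\tilde{\mathcal X}_i(\mathbf h)$ be her information in the relaxed game. The variable $\mathbf g_i$ takes values in a finite set $G_i$, depends only on Nature and the moves already made, and determines the legal actions. Her reward $\mathbf r$ is integrable under every policy profile, which is automatic when $\Omega$ is finite.

### 2.2 Policies and Push-Forward Probability

A **policy** $\mu$ of player $p$ assigns to each information set $(i,g)$ a distribution $\mu_i(g)=\mu_i(\cdot\mid g)$ on the legal actions. It has **full support** if every legal action has positive probability.

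When $p$ uses $\mu$ against the opponents of round $t$, the play has law

$$
\mathbb Q^t_\mu(h)=q^t(h)\prod_{i=1}^n\mu_i\big(\mathbf a_i(h)\mid \mathbf g_i(h)\big), \tag{1}
$$

where $q^t$ collects the factors of Nature and the opponents. We write $\mathbb E^t_\mu$ for the corresponding expectation. Two facts are immediate, the first from (1) and the second because moves are drawn in order.

- **(F1)** Replacing a full-support component $\nu_i$ by $\mu_i$ multiplies the probability of each legal play by $\mu_i(\mathbf a_i\mid\mathbf g_i)/\nu_i(\mathbf a_i\mid\mathbf g_i)$.
- **(F2)** The law of $\mathbf g_i$ does not depend on the policy used at moves $i,\dots,n$.

### 2.3 Perfect Recall

The relaxed information has **perfect recall** if $\mathbf g_i$ determines $(\mathbf g_j,\mathbf a_j)$ for all $j<i$. This is the contrapositive form of conditions (2) and (3) of [3].

In that case, the product $\prod_{j<i}\mu_j(\mathbf a_j\mid\mathbf g_j)$ is constant on the event $\{\mathbf g_i=g\}$. We denote its value by $\pi_\mu(i,g)\in[0,1]$.

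## 3 Related Works

Earlier proofs of bounds of this kind follow two main routes.

The first is recursion on the tree of information sets. It starts with Zinkevich et al. [16, Theorem 3], and Heymann and Lanctot describe their own proof as an induction of this type that also tracks the penalties. Farina, Kroer and Sandholm [2, Theorems 1 and 2] allow convex local losses. They define values and regrets for subtrees, derive a recurrence and unroll it. Liu et al. [8, Lemma 5.1] state the resulting decomposition as an identity for regularized games. To obtain the theorem of [3] this way, one must also put the game in tree form, identify the conditional expectations with the recursive values, and linearize the penalty.

The second route is shorter, and it is the closest to ours. In the spirit of the performance difference lemma of Kakade and Langford [4], it compares spliced policies that follow the competitor up to some move and the current iterate afterwards. See Bai et al. [1, Lemma E.1] and Song, Mei and Bai [12, Lemma E.2], both for rewards without penalties. Each difference is an expectation under its own law. It must be expanded over information sets and factored into the player's reach probability and a counterfactual value. A Bayes computation, given by Srinivasan et al. [13, Section 3.2], then turns counterfactual values into conditional expectations. For linear rewards, the resulting one-round identity is now standard [14].

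Our telescoping sum is the one behind this second route, and we claim no novelty for the decomposition itself. The simplification comes from writing the sum under a single law. The expansion, the factorization and the Bayes computation are then replaced by one use of the tower property, and the penalties telescope together with the reward. Counterfactual values do not appear at all in the proof of Theorem 1(a).

The tools are classical. Products of likelihood ratios are used in off-policy evaluation [10] and in Monte Carlo CFR [7]. The constancy of $\pi_\mu$ on an information set underlies Kuhn's theorem [5]; see also [9]. The linearization of a convex loss comes from [15], as it does in [3]. The penalty itself descends from progressive hedging [11].

## 4 Progressive Hiding

### 4.1 Algorithm

Each round $t=1,\dots,T$ has three steps.

1. The learner at each $(i,g)$ outputs a distribution $\mu^t_i(g)$.
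2. The policy $\mu^t$ is projected to a policy $\gamma^t$ that uses only the original, coarser information.
3. Each learner observes the linear reward $\varrho_t[i,g]$ defined below.

The projector of [3] is defined for iterates of full support, so we assume that $\mu^t$ has full support. The Appendix removes this assumption. All we use about $\gamma^t_i$ is that it is a function of $\mathbf g_i$.

Given $\lambda^t\ge0$, the **penalty**, the **auxiliary payoff** and the **regret** are

$$
\ell^t_i(\mu)=\lambda^t\|\mu_i(\mathbf g_i)-\gamma^t_i(\mathbf g_i)\|^2,
\qquad
\varrho_t(\mu)=\mathbb E^t_\mu\Big[\mathbf r-\sum_{i=1}^n\ell^t_i(\mu)\Big],
$$

$$
R^T=\frac1T\max_\mu\sum_{t=1}^T\big(\varrho_t(\mu)-\varrho_t(\mu^t)\big).
$$

For $0\le i\le n$, let $U^t_i=\mathbf r-\sum_{j>i}\ell^t_j(\mu^t)$ be the reward net of the penalties after move $i$. For a distribution $x$ on the legal actions at $(i,g)$, the **local criterion** of [3] is

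$$
\varrho_t[i,g](x)=\mathbb E^t_{\mu^t(i\to x)}\big[U^t_i\mid \mathbf g_i=g\big]-2\lambda^t\big\langle\mu^t_i(g)-\gamma^t_i(g),\,x\big\rangle. \tag{2}
$$

Here $\mu^t(i\to x)$ plays $x$ at $(i,g)$ and follows $\mu^t$ at the other moves. If the conditioning event has probability zero, $\varrho_t[i,g]$ may be any linear function. The **local gain** and the **local regret** are

$$
D^t_i(x,g)=\varrho_t[i,g](x)-\varrho_t[i,g]\big(\mu^t_i(g)\big),
\qquad
R^T_{loc}(i,g)=\frac1T\max_x\sum_{t=1}^T D^t_i(x,g).
$$

For changing opponents, we also need the **counterfactual weight** of [16] and the corresponding regret:

$$
w^t(i,g)=\frac{\mathbb Q^t_{\mu^t}(\mathbf g_i=g)}{\pi_{\mu^t}(i,g)},
\qquad
R^T_{cf}(i,g)=\frac1T\max_x\sum_{t=1}^T w^t(i,g)\,D^t_i(x,g),
$$

with $0/0=0$. A superscript $+$ denotes the positive part.

### 4.2 Properties

**Theorem 1.** *Assume that the relaxed information has perfect recall.*

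*(a) If the opponents' profile is the same in every round, in particular if there are no opponents, then*
$$R^T\le\sum_{i=1}^n\sum_{g\in G_i}R^{T,+}_{loc}(i,g).$$

*(b) For any sequence of opponents' profiles,*
$$R^T\le\sum_{i=1}^n\sum_{g\in G_i}R^{T,+}_{cf}(i,g).$$

Nothing is assumed about the learners. The theorem holds for arbitrary sequences of full-support policies $\mu^t$, centers $\gamma^t$ and parameters $\lambda^t\ge0$.

**Proof.** Fix a competitor $\mu$ and a round $t$. Write $\mathbb E=\mathbb E^t_{\mu^t}$, drop the index $t$ from $U_i$ and $\ell_i$, and set

$$
z_i=\frac{\mu_i(\mathbf a_i\mid\mathbf g_i)}{\mu^t_i(\mathbf a_i\mid\mathbf g_i)},
\qquad Z_i=z_1\cdots z_i,\qquad Z_0=1,
\qquad D_i=D^t_i\big(\mu_i(\mathbf g_i),\mathbf g_i\big).
$$

*One move.* Switching move $i$ alone to $\mu_i$ reweights plays by $z_i$ and preserves the law of $\mathbf g_i$, by (F1) and (F2). So the first term of (2) contributes $\mathbb E[z_iU_i-U_i\mid\mathbf g_i]$ to $D_i$. The second term contributes at least $\ell_i(\mu^t)-\ell_i(\mu)$, because the convex penalty lies above its tangent at $\mu^t_i(\mathbf g_i)$. Since $U_{i-1}=U_i-\ell_i(\mu^t)$, we have almost surely

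$$
D_i+\ell_i(\mu)\ \ge\ \mathbb E\big[z_iU_i-U_{i-1}\mid\mathbf g_i\big]. \tag{3}
$$

*Reweighting.* Multiply (3) by $Z_{i-1}\ge0$ and apply $\mathbb E$. The left side of (3) is a function of $\mathbf g_i$, so by (F1) and (F2) we obtain its expectation under $\mu$. On the right side, **perfect recall makes $Z_{i-1}$ a function of $\mathbf g_i$**, so the tower property applies. Hence

$$
\mathbb E^t_\mu\big[D_i+\ell_i(\mu)\big]\ \ge\ \mathbb E[Z_iU_i]-\mathbb E[Z_{i-1}U_{i-1}]. \tag{4}
$$

*Summing.* Add (4) over $i$. The right side telescopes to $\mathbb E[Z_n\mathbf r]-\mathbb E[U_0]=\mathbb E^t_\mu[\mathbf r]-\varrho_t(\mu^t)$. Moving the penalties across gives

$$
\varrho_t(\mu)-\varrho_t(\mu^t)\ \le\ \sum_{i=1}^n\sum_{g\in G_i}\mathbb Q^t_\mu(\mathbf g_i=g)\;D^t_i\big(\mu_i(g),g\big). \tag{5}
$$

Now average (5) over $t$. In case (a), the coefficient $\mathbb Q^t_\mu(\mathbf g_i=g)$ lies in $[0,1]$ and does not depend on $t$, so the term $(i,g)$ averages to at most $R^{T,+}_{loc}(i,g)$. In case (b), the coefficient equals $\mathbb E[Z_{i-1}\mathbf 1_{\mathbf g_i=g}]=\pi_\mu(i,g)\,w^t(i,g)$. The factor $\pi_\mu(i,g)$ lies in $[0,1]$ and does not depend on $t$, so the term averages to at most $R^{T,+}_{cf}(i,g)$. Maximizing over $\mu$ finishes the proof. ∎

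The next statement shows that the weights in (b) cannot be dropped.

**Proposition 1.** *There is a two-player game with perfect recall such that, for every even $T$, a run of progressive hiding with exponential-weights learners against a changing opponent satisfies*

$$
R^T\ge\frac1{16}
\qquad\text{and}\qquad
\sum_{i,g}R^{T,+}_{loc}(i,g)\le\frac1{16\sqrt T}.
$$

*All policies played in this run have full support.*

## 5 Example: Two Biased Pennies

This section proves Proposition 1. That conditional and counterfactual values differ by the factor $w^t$ is pointed out in [13, Section 3.2]. The example shows that the difference matters here.

The opponent chooses two bits $g$ and $b$. Player $p$ sees $g$, chooses a bit $a$, and earns $1$ if $a=b$ and $0$ otherwise. She moves once, so perfect recall holds. We give her no extra information, so $\gamma^t=\mu^t$. We take any constant $\lambda^t=\lambda\in[0,1/32]$.

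Let $s_t=t\bmod 2$. In round $t$, the opponent draws $g$ and $b$ independently, each equal to $s_t$ with probability $3/4$. At both information sets, (2) becomes

$$
\varrho_t[1,g](x)=\tfrac14+\tfrac12\,x(s_t).
$$

Let both learners use exponential weights with a uniform start and step $\eta=1/\sqrt T$. They give $s_t$ probability $1/2$ in odd rounds and $1/(1+e^{\eta/2})$ in even rounds. For even $T$, each learner therefore has average reward $\frac12-\delta$, where

$$
\delta=\tfrac18\tanh(\eta/4)\le\eta/32.
$$

Every fixed $x$ has average local reward $\frac12$. So the two local regrets add up to $2\delta\le1/(16\sqrt T)$.

The iterates pay no penalty, so the average of $\varrho_t(\mu^t)$ is also $\frac12-\delta$. The policy $a=g$ wins with probability $\frac9{16}+\frac1{16}=\frac58$ in every round, and its penalty is at most $2\lambda\le\frac1{16}$. Thus

$$
R^T\ge\tfrac58-\tfrac1{16}-\big(\tfrac12-\delta\big)\ge\tfrac1{16}. \qquad ∎
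$$

## 6 Discussion

The proof isolates the role of each hypothesis. Convexity is used only in (3), so any differentiable convex penalty works if its gradient is used in (2). In the derivation of (5), perfect recall is used only to pass from (3) to (4).

**Limitation.** Like the original theorem, Theorem 1 concerns the auxiliary game. It does not say that the projected policy $\gamma^t$ is optimal in the original game.

**Further work.** Heymann and Lanctot ask which informational properties besides perfect recall permit a decomposition. Without perfect recall, (3) still holds, and moving $Z_{i-1}$ inside the conditional expectation costs exactly a conditional covariance. Since $z_iU_i-U_{i-1}$ and $(z_i-1)U_i$ differ by a function of $\mathbf g_i$, inequality (5) holds for every relaxed information map once we add

$$
\sum_{i=1}^n\mathbb E\Big[\operatorname{Cov}\big(Z_{i-1},\,(z_i-1)U_i\mid\mathbf g_i\big)\Big]
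$$

to its right side. It would be useful to bound this term for concrete relaxations, and to compare the outcome with the well-formed games of [6].

## Appendix: Iterates Without Full Support

Learners such as regret matching may give an action probability zero. Then (2) may condition on an event that the player herself avoids. The convention of [16] is to let her play to reach $g$. We show that Theorem 1 remains true under this convention, for any centers $\gamma^t$.

If the past actions recorded in $g$ are not all legal, no policy reaches $g$, and we set $w^t(i,g)=0$. Otherwise, modify $\mu^t$ so that it takes the recorded actions at the recorded earlier information sets. Compute the conditional expectation in (2) under this modified policy, and let $w^t(i,g)$ be its probability of reaching $g$.

By (1) and perfect recall, the modification only deletes the constant factor $\pi_{\mu^t}(i,g)$ on $\{\mathbf g_i=g\}$. The new definitions therefore agree with those of Section 4.1 whenever this factor is positive. By (1) and (F2), $w^t(i,g)$ does not depend on $\mu^t$.

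Hold $\gamma^t$, $\lambda^t$ and the opponents fixed, as well as the arbitrary linear criteria chosen where $w^t(i,g)=0$. Then $\varrho_t(\mu)-\varrho_t(\mu^t)$ and $D^t_i(x,g)$ are polynomials in the entries of $\mu$, $\mu^t$ and $x$. All maxima are over fixed compact sets, so both sides of each inequality in Theorem 1 are continuous in $(\mu^1,\dots,\mu^T)$.

Let $u$ be the policy that is uniform on legal actions. Apply Theorem 1 to the full-support policies $(1-\varepsilon)\mu^t+\varepsilon u$, and let $\varepsilon\to0$. ∎
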